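\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ER}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Interpolating Random Forests Can Classify at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{7pt}
\maketitle

\begin{abstract}
The trees of a Random Forest classifier are usually grown until they fit their training labels exactly, noise included. For forests of axis-parallel trees that each fit the whole sample, only logarithmic rates of convergence are known, and it has been open whether such a forest can be statistically optimal. This paper shows that it can, in every dimension $d\ge3$. If the features have a density bounded above and below, any tree classifier with $L$ leaves can be grown into a forest with one observation per leaf, at the price of a constant factor and an additive term of order $L(\log n)^3/n$ in the excess risk. Minimax classification rates follow.
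\end{abstract}

\section{Introduction}

This paper asks whether a Random Forest \cite{breiman2001} must lose accuracy when it fits noisy labels exactly. It is shown that in binary classification it need not. A forest in which every tree has zero training error can match the rate of a well-pruned tree, and can attain the minimax rate.

A Random Forest classifier takes a majority vote over randomised decision trees. A single tree is normally pruned to keep it from fitting noise \cite{cart}, but the trees in a forest are normally not. Wyner, Olson, Bleich and Mease \cite{wyner} proposed an explanation for why this works: the vote confines the effect of each noisy label to a very small region. Their evidence was experimental, and the explanation has been disputed \cite{mentch}. For other methods, the corresponding theory exists. Nearest neighbour and kernel rules with singular weights can interpolate the sample and still converge at optimal rates \cite{bhm,brt}.

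For forests, the known rates are far from optimal. Lin and Jeon \cite{linjeon} observed that a fully grown axis-parallel tree can only predict the label of one of about $(\log n)^{d-1}$ ``potential nearest neighbours'' of the test point (see also \cite{biaudevroye}). They deduced that, if the cuts ignore the responses, the mean squared error of a forest is at least of order $(\log n)^{-(d-1)}$. The closest positive result is due to Arnould, Boyer and Scornet \cite{abs}. They showed that an interpolating median forest is consistent for $d\ge2$, with mean squared error $O((\log n)^{-(d-1)/2})$. For a scalar feature, deep forests are inconsistent \cite{deep}. Fully grown trees do give consistent forests, with polynomial rates, when each tree sees a vanishing fraction of the sample \cite{scornet,duroux}, but those forests do not interpolate.

By an \textit{interpolating forest} we mean a majority vote of axis-parallel trees, each built on the whole sample, in which every leaf contains exactly one observation and predicts its label. Empty leaves are not allowed, just as in Breiman's algorithm. This rules out the trivial device of enclosing each observation in a tiny box and predicting freely elsewhere. Accuracy is measured by the excess risk
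\[
\ER(g)=\p(g(X)\ne Y)-\inf_{g'}\p(g'(X)\ne Y).
\]
The question is whether an interpolating forest can attain the minimax rate for $\ER$. To our knowledge, no polynomial rate has been available in the presence of label noise.

The forests studied here are built by growing randomised trees on the leaves of a supervised tree. Waltz \cite{waltz} calls this construction \textit{grafting}, and uses it to make a shallow CART consistent. Here the supervised tree, or \textit{rootstock}, is already accurate, and the grafted trees fit the remaining labels while leaving its predictions almost unchanged. We show that:
\begin{enumerate}
\item For $d\ge3$, any rootstock with $L$ leaves, however it depends on the data, yields an interpolating forest with the same excess risk up to a constant factor and a term of order $L(\log n)^3/n$. No assumption is made on the law of $Y$ given $X$.
\item Interpolating forests of $O(\log n)$ trees attain the minimax rate over H\"older classes with a margin condition, with no logarithmic loss.
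\item For uniform features and $d\ge9$, both statements hold with every threshold placed midway between two consecutive observations, as in CART.
\end{enumerate}

\textbf{Outline of the paper}: Section 2 gives the setting, the algorithms and the main theorems. Section 3 applies them to obtain rates. Section 4 concludes, and all proofs are collected in the Appendix.

\section{Theoretical Results}

\subsection{Setting, Assumptions and Notation}

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $[0,1]^d\times\{0,1\}$. Let $\mu$ be the law of $X$, let $\eta(x)=\p(Y=1\mid X=x)$, and let $\lambda$ be Lebesgue measure. For any classifier $g$,
\begin{equation}\label{eq:excess}
\ER(g)=\int\big(2\,\p(Y\ne g(x)\mid X=x)-1\big)_+\,d\mu(x).
\end{equation}
In particular, $|\ER(g)-\ER(g')|\le\mu\{g\ne g'\}$. We use one of two assumptions.

\textbf{Assumption 1}: \textit{$X$ has a density $f$ with $0<f_-\le f\le f_+<\infty$ on $[0,1]^d$.}\\
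\textbf{Assumption 2}: \textit{$X$ is uniform on $[0,1]^d$.}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, $f_-$ and $f_+$, and may change from line to line. The $j$th coordinate of $x$ is $x^{(j)}$. A box is a product of intervals. Ties between coordinates have probability zero and are ignored.

\subsection{Interpolating Forests}

A tree classifier partitions the cube by successive cuts of the form $x^{(j)}\le\tau$ and gives each leaf a label. It is \textit{fully grown} if each leaf contains exactly one of the $n$ observations and carries its label. Stopping at pure nodes instead gives the same predictions. For fully grown trees $t_1,\dots,t_M$, the average vote and the forest classifier are
\[
\hat\eta_{n,M}(x)=\frac1M\sum_{l=1}^M t_l(x),\qquad \hat g_{n,M}(x)=\one\{\hat\eta_{n,M}(x)>1/2\}.
\]
The neighbour count of \cite{linjeon} has three simple consequences, which show what a positive result must look like.

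\textbf{Proposition 1}: \textit{Let Assumption 2 hold and put $N_n=2^d(1+\log n)^{d-1}$. Consider any procedure that outputs an interpolating forest.}
\begin{enumerate}
\item[(i)] \textit{For some constant function $\eta$, we have $\E(\hat\eta_{n,M}(X)-\eta)^2\ge 1/(8N_n^2)$.}
\item[(ii)] \textit{If the cuts ignore the labels, then $\E\,\ER(\hat g_{n,M})\ge(128N_n)^{-1/2}$ for some constant $\eta$.}
\item[(iii)] \textit{If $d=1$ and $\eta\equiv\rho<1/2$, then $\E\,\ER(\hat g_{n,M})\ge(1-2\rho)\rho^2$.}
\end{enumerate}
So a uniform polynomial rate cannot be obtained by estimating $\eta$ well, and it requires cuts that use the labels.

\subsubsection{Tree algorithms}

The input is a rootstock $g_n$, that is, any tree classifier, with $L_n$ leaves. It may be a pruned CART, and it may be fitted and tuned on the same sample. It is first put in a standard form.

\textbf{Algorithm (A)}: Preparing the rootstock:
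\begin{enumerate}
\item Round every threshold to the nearest multiple of $1/n$.
\item Going down from the root, delete every cut that has no observation on one side, together with the subtree on that side. Call the result $\tilde g_n$.
\end{enumerate}
An observation \textit{dissents} if $Y_i\ne\tilde g_n(X_i)$. All trees of the forest start from $\tilde g_n$ and are completed independently.

\textbf{Algorithm (B)}: Grafting with shifted thresholds, for $d\ge3$:
\begin{enumerate}
\item Set $T=\{1,2,3\}$.
\item Draw a \textit{shape} $(\sigma_j)_{j\in T}$ uniformly from the triangle $\{\sigma_j\ge0,\ \sum_j\sigma_j=1\}$, and a shift $u$ uniformly from $[0,1]$. The coordinate $j^*$ with the largest $\sigma_j$ is called the \textit{height}.
\item Rescale each leaf $A$ of $\tilde g_n$ to the unit cube, and put $k=\max\{1,n\lambda(A)\}$ and $w_j=k^{-\sigma_j}$. For each of the two coordinates $j\in T\setminus\{j^*\}$ in turn, cut at all points of $(u+\mathbb{Z})w_j$ that lie in $[w_j,1-w_j]$. Skip any cut that would leave a node without observations. The resulting nodes are called \textit{columns}.
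\item In each column, sort the observations by height and cut between every two consecutive ones. If exactly one of the two dissents, place the threshold so that the dissenter receives a fraction $1/n$ of the gap. Otherwise use the midpoint.
\end{enumerate}

The last step gives very thin leaves to some dissenters. The following variant shows that this freedom can be dispensed with. Identify $\{1,\dots,9\}$ with the plane $\mathbb{Z}_3^2$, and let $\mathcal{T}$ be the set of its twelve lines. Each line has three elements, each element lies on four lines, and any two elements lie on exactly one common line.

\textbf{Algorithm (B*)}: Grafting with midpoint thresholds, for $d\ge9$:
\begin{enumerate}
\item Draw $T$ uniformly from $\mathcal{T}$ and form columns by steps 2 and 3 of Algorithm (B).
\item In each column, sort the observations by height. Assign to each the interval of heights in the column that are closer to it than to any other.
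\item According to a fair coin, pair the ranks as $(1,2),(3,4),\dots$ or as $(2,3),(4,5),\dots$, leaving single observations at the ends if necessary. Separate these groups by midpoint cuts in the height.
\item Separate each pair by a midpoint cut. If exactly one member dissents and it has the longer interval, cut in the first coordinate of $T\setminus\{j^*\}$. Otherwise cut in the height.
\item Move each rootstock threshold and each column threshold to the midpoint of the two adjacent observations in its node. This does not change how the sample is divided.
\end{enumerate}
In both algorithms each leaf predicts the label of its observation, so the trees are fully grown. Below the rootstock, the labels only decide between cuts that divide the sample in the same way.

\subsection{Risk bounds}

\subsubsection{Algorithm (B)}

\textbf{Theorem 1}: \textit{Let $d\ge3$ and let Assumption 1 hold. For every $\eta$, every data-dependent rootstock $g_n$ and every $M\ge1$, the forest of $M$ trees grown by Algorithm (B) satisfies}
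\begin{equation}\label{eq:main}
\E\,\ER(\hat g_{n,M})\le C\left(\E\,\ER(g_n)+\frac{\E[L_n](\log n)^3}{n}\right)+e^{-cM}.
\end{equation}
\textit{The same bound holds for the disagreement $\E\,\mu\{\hat g_{n,M}\ne g_n\}$.}

To see the mechanism, consider a rootstock leaf with about $k$ observations, half of which dissent. A tree contradicts the rootstock at $x$ essentially only if the neighbours of $x$ above and below it both dissent. This has probability $1/4$. There are about $(\log k)^2$ substantially different shapes, and they typically select different neighbours. Averaging over shapes is also the source of consistency in \cite{abs}. Here it is used on the scale of large deviations, where independent votes would make a wrong majority rarer than any power of $k$.

The votes are not independent, because an observation very close to $x$ is a neighbour for many shapes. The main step of the proof compares the share of the vote that such observations control with the probability of finding them. Configurations that can overturn the majority turn out to have probability $O(1/k)$.

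\textbf{Remark 1}: \textit{The vote is essential. Let $\eta\equiv\rho\in(0,1/2)$ and let the rootstock be one leaf labelled $0$. In either algorithm, a tree predicts at $x$ the label of one of at most two observations, and these two are determined without the labels. Hence $\E\,\ER(\hat g_{n,M})\ge(1-2\rho)\rho^{2M}$. Each tree is inconsistent, and a polynomial rate needs $M$ to be at least of order $\log n$. By \eqref{eq:main}, this order is enough.}

\subsubsection{Algorithm (B*)}

\textbf{Theorem 2}: \textit{Let $d\ge9$ and let Assumption 2 hold. Then the conclusions of Theorem 1 hold for Algorithm (B*).}

With midpoint thresholds, the probability $1/4$ above becomes $15/32$, so a much smaller share of the vote can overturn the majority. Using twelve triples of coordinates compensates for this.

\section{Application to Rates of Convergence}

For $0<\beta\le1$ and $0\le\alpha\le1/\beta$, let $\mathcal{P}_{\alpha,\beta}$ be the class of distributions that satisfy Assumption 1 and
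\[
|\eta(x)-\eta(x')|\le B_1\|x-x'\|^\beta,\qquad \mu\{|\eta-1/2|\le t\}\le B_2t^\alpha
\]
for all $x,x'$ and $t>0$. The case $\alpha=0$, with $B_2\ge1$, imposes no margin condition. The benchmark for such classes is the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ of Audibert and Tsybakov \cite{at}.

\textbf{Theorem 3}: \textit{Let $d\ge3$. With a pruned histogram as rootstock and $M\ge C\log n$, the interpolating forest of Algorithm (B) satisfies}
\[
\sup_{\mathcal{P}_{\alpha,\beta}}\E\,\ER(\hat g_{n,M})\le C'n^{-\frac{\beta(1+\alpha)}{2\beta+d}},
\]
\textit{where $C'$ depends only on the parameters of the class. For $d\ge9$, the same holds for Algorithm (B*) on the subclass with uniform $X$. If $B_2$ is large enough, no classifier has a better rate, even on that subclass.}

The lower bound is standard and is included because our class differs slightly from that of \cite{at}. Other rootstocks give other guarantees.

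\textbf{Remark 2}: \textit{If the rootstock is consistent, $\E L_n=o(n/(\log n)^3)$ and $M\to\infty$, then the forest is consistent. With a histogram as rootstock, this covers every measurable $\eta$.}

\textbf{Remark 3}: \textit{If $|2\eta-1|\ge\gamma>0$, empirical risk minimisation over a finite class $\mathcal{G}$ has expected excess risk at most $2\min_{\mathcal{G}}\ER+C\log(2|\mathcal{G}|)/(\gamma n)$ \cite{massart}. Trees with at most $L$ leaves and thresholds in $n^{-1}\mathbb{Z}$ have $\log|\mathcal{G}|\le CL\log n$. So if the Bayes classifier is a tree with $L$ leaves, an interpolating forest attains $O(L(\log n)^3/(\gamma n))$.}

\section{Conclusion and future work}

In dimension three and above, a forest of axis-parallel trees can fit every training label in every tree and still classify at the minimax rate. This holds even though its average vote cannot estimate the class probability at a uniform polynomial rate. It gives a rigorous form of the localisation of noise proposed in \cite{wyner}.

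The theorems concern the algorithms above, and do not cover forests grown entirely by the greedy CART criterion. The constants are very large and have not been optimised. The case $d=2$ remains open, as does the case of midpoint thresholds for $3\le d\le8$.

\appendix
\section*{Appendix}

\subsection*{Averages of local functions}

We use Finner's inequality \cite{finner}. If $f_1,\dots,f_N$ are non-negative functions of finitely many independent random elements, and each element enters at most $D\ge1$ of the functions, then
\[
\E\prod_lf_l\le\prod_l(\E f_l^D)^{1/D}.
\]
The following consequence is a Poisson version of the tail bound in \cite{readk}.

\textbf{Lemma 1}: \textit{Let $\Pi$ be a Poisson process with finite intensity measure $\nu$, and let $\pi$ be a probability measure on an index set. Let $G_\omega(\Pi)\in[0,1]$ depend only on $\Pi\cap W_\omega$, with $G_\omega(\Pi)$ and $\one\{z\in W_\omega\}$ jointly measurable. Suppose that $\pi\{\omega:z\in W_\omega\}\le\delta$ for every $z$. Then $V=\int G_\omega\,d\pi$ satisfies, for $t>0$,}
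\[
\p(V>\E V+t)\le e^{-2t^2/\delta},\qquad \p(V>2\E V+\delta t)\le e^{-t}.
\]

\textit{Proof.} We first show that, for $s>0$,
\begin{equation}\label{eq:holder}
\log\E e^{sV/\delta}\le\frac1\delta\int\log\E e^{sG_\omega}\,d\pi .
\end{equation}
Fix $\delta'>\delta$ and draw $\omega_1,\omega_2,\dots$ independently from $\pi$. Let $Z_N$ be the set of points that lie in more than $\delta'N$ of $W_{\omega_1},\dots,W_{\omega_N}$. By the strong law, Fubini's theorem and dominated convergence, almost every sequence has three properties: $\nu(Z_N)\to0$; the averages of $G_{\omega_l}(\Pi)$ converge to $V$ almost surely; and the averages of $\log\E e^{sG_{\omega_l}}$ converge to the integral in \eqref{eq:holder}. Fix such a sequence.

The restrictions of $\Pi\setminus Z_N$ to the atoms generated by $W_{\omega_1},\dots,W_{\omega_N}$ are independent. Finner's inequality with $D=\delta'N$ gives
\[
\log\E\exp\Big(\frac{s}{\delta'N}\sum_{l\le N}G_{\omega_l}(\Pi\setminus Z_N)\Big)\le\frac1{\delta'N}\sum_{l\le N}\log\E e^{sG_{\omega_l}(\Pi\setminus Z_N)}.
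\]
All functions are bounded, and $\Pi\setminus Z_N=\Pi$ except with probability at most $\nu(Z_N)$. Letting $N\to\infty$ and then $\delta'\downarrow\delta$ proves \eqref{eq:holder}.

Both claims now follow from Markov's inequality. For the first, use Hoeffding's bound $\log\E e^{sG}\le s\E G+s^2/8$ with $s=4t$. For the second, use $\log\E e^{G}\le(e-1)\E G$. $\square$

\subsection*{Geometry of the shapes}

\textbf{Lemma 2}: \textit{Let $\sigma$ be uniform on the triangle, and put $F(s)=s^2-\frac13(2s-1)_+^2$ for $0\le s\le2$.}
\begin{enumerate}
\item[(a)] \textit{If $t\in[0,1]^3$ and $s=(t_1+t_2+t_3-1)_+$, then $\p(\sigma_j\le t_j\text{ for all }j)\le F(s)$. Moreover $F(s)\le\min\{s^2,2s/3\}$, and $F(s)\le23s/36$ for $s\le3/4$.}
\item[(b)] \textit{For $a\ge0$, we have $\p(\sigma_1=\max_j\sigma_j\le a)\le2a/5$.}
\item[(c)] \textit{If $t\in[0,1]^9$ and $s=\sum_jt_j-1\ge0$, then $\sum_{T\in\mathcal{T}}\big(\sum_{j\in T}t_j-1\big)_+\le s+3(s-1)_+$.}
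\end{enumerate}

\textit{Proof.} (a) We may assume $s>0$. In the plane $\sum_j\sigma_j=1$, the set $\{\sigma\le t\}$ is a triangle of relative area $s^2$. Its part with $\sigma_j<0$ has relative area $(s-t_j)_+^2$. These three parts are disjoint, since two negative coordinates would force the third above $1$. The probability is therefore $s^2-\sum_j(s-t_j)_+^2$. Since $\sum_j(s-t_j)=2s-1$, convexity gives the bound $F(s)$. The ratio $F(s)/s$ equals $s$ for $s\le1/2$ and $(4-s-1/s)/3$ for $s\ge1/2$. It increases up to $s=1$, where it attains its maximum $2/3$, and it equals $23/36$ at $s=3/4$.

(b) By symmetry the probability is $\frac13\p(\max_j\sigma_j\le a)$. If $a\ge5/6$, this is at most $1/3\le2a/5$. If $a\le5/6$, part (a) bounds it by $\frac29(3a-1)_+\le2a/5$.

(c) First let $s\le1$. Suppose $r$ lines contribute to the sum. Count for each $j$ how many of these lines contain it, and let $m_1\ge m_2$ be the two largest counts. Then $m_1\le r$. Also $m_1+m_2\le r+1$, because two elements share only one line. As $t_j\le1$ and $\sum_jt_j=1+s$, the sum is at most
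\[
m_1+sm_2-r=(1-s)m_1+s(m_1+m_2)-r\le s .
\]
If $s>1$, lower the $t_j$ by a total of $s-1$. This lowers the sum by at most $4(s-1)$, so the original sum is at most $1+4(s-1)$. $\square$

\subsection*{Proofs}

\textbf{Proposition 1}: Call $X_i$ a potential neighbour of $x$ if the box spanned by $x$ and $X_i$ contains no other observation. Every fully grown tree predicts at $x$ the label of a potential neighbour. Among $m\ge1$ independent uniform points in a box, the expected number of coordinatewise minimal points is at most $(1+\log m)^{d-1}$ \cite{bentley}. Applying this in each orthant at $x$ shows that the number $N(x)$ of potential neighbours has mean at most $N_n$.

(i) Take $\eta\equiv1/(2N_n)$. With probability at least $1/2$, all potential neighbours have label $0$, and then $\hat\eta_{n,M}(x)=0$.

(ii) Take $\eta\equiv1/2\pm t$ with $t=(32N_n)^{-1/2}$. Given the features and the randomisation, the output at $x$ is a function of $N(x)$ labels. Their two laws have Kullback--Leibler divergence at most $16t^2N(x)$. By the inequalities of Pinsker and Jensen, their expected total variation distance is at most $1/2$. For one of the two signs, the forest therefore differs from the Bayes classifier with probability at least $1/4$. Its excess risk is then at least $t/2$.

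(iii) Here $N(x)\le2$, so all potential neighbours have label $1$ with probability at least $\rho^2$. $\square$

\textbf{Theorems 1 and 2}: We prove the two together. Let $J=\{1,2,3\}$ for (B) and $J=\{1,\dots,9\}$ for (B*). Let $\pi$ be the law of $\omega=(T,\sigma,u)$. Put $\eps=10^{-4}$, and fix $\Lambda\ge3$ such that
\begin{equation}\label{eq:Lambda}
\p(\mathrm{Poisson}(f_-\Lambda)\le2)\le\eps/4 .
\end{equation}
Call a box $A\subseteq[0,1]^d$ with corners in $n^{-1}\mathbb{Z}^d$ \textit{large} if $k=n\lambda(A)\ge K(\log n)^3$. The constant $K=K(d,f_-,f_+)$ will be taken as large as needed. Note that $K\le k\le n$.

In parts (1) to (3), we fix a non-random large box $A$ and a label $y$, and rescale $A$ to the unit cube. Dissent means having a label other than $y$.

(1) A local bound on the vote of one tree:

Write $Y_i=\one\{\zeta_i<\eta(X_i)\}$, where the $\zeta_i$ are independent, uniform on $[0,1]$ and independent of the features. Put $\xi_i=\zeta_i$ if $y=0$ and $\xi_i=1-\zeta_i$ if $y=1$. With $\rho(z)=\p(Y\ne y\mid X=z)$, observation $i$ dissents exactly when $\xi_i<\rho(X_i)$. Call it \textit{flagged} if $\xi_i<1/2$, and \textit{stray} if $1/2\le\xi_i<\rho(X_i)$. Every dissenter is flagged or stray, and the flags are fair coins independent of the features.

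For given $\omega$, consider the columns obtained when no cut is skipped. They do not depend on the data, and their side in each coordinate $j\in T\setminus\{j^*\}$ has length between $w_j$ and $3w_j$. Define the \textit{window}
\[
W_{x,\omega}=\{z\text{ in the column of }x:\ |z^{(j^*)}-x^{(j^*)}|\le\Lambda w_{j^*}\}.
\]
The height of $x$ divides it into an upper and a lower half. A half is \textit{truncated} if it reaches the end of the column. Since $w_{j^*}\le k^{-1/3}$, at most one half is truncated when $K$ is large. Since $\prod_{j\in T}w_j=1/k$, an untruncated half has volume at least $\Lambda/k$, and for all $z$ and $\omega$,
\begin{equation}\label{eq:reach}
\lambda\{x:z\in W_{x,\omega}\}\le18\Lambda/k .
\end{equation}
Moreover,
\begin{equation}\label{eq:window}
z\in W_{x,\omega}\quad\Longrightarrow\quad|z^{(j)}-x^{(j)}|\le\Lambda k^{-\sigma_j}\ \text{ for all }j\in T .
\end{equation}

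We now define $G_\omega(x)\in[0,1]$, a function of the positions and flags in the window.

For (B), call a half \textit{adverse} if it is empty or if its observation nearest to $x$ in height is flagged. Let $G_\omega(x)$ be the indicator that both halves are adverse.

For (B*), call the window \textit{complete} if each half is truncated or contains at least three observations. If it is not complete, put $G_\omega(x)=1$. Otherwise run steps 2 to 4 with the flagged observations as the dissenters, and let $G_\omega(x)$ be the probability, over the pairing coin, that $x$ shares its leaf with a flagged observation. The two values of the coin pair the observation nearest to $x$ in height with its upper and its lower neighbour, where these exist. A complete window contains these observations and determines their intervals. So $G_\omega(x)$ depends only on the window.

Define the \textit{ideal tree} as follows. For (B), give the label $y$ to the fractions $1/n$ of gaps that step 4 assigns to dissenters. For (B*), omit step 5. If no cut is skipped, then given the data and $\omega$,
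\begin{equation}\label{eq:vote}
\p(\text{the ideal tree predicts }1-y\text{ at }x)\le G_\omega(x)+\one\{W_{x,\omega}\text{ contains a stray}\}.
\end{equation}
For (B), this holds because the ideal tree predicts $1-y$ only if each existing height neighbour of $x$ dissents. For (B*), the group containing $x$ does not depend on the labels. The prediction is a function of at most two labels and returns their common value when they agree. Such a function is monotone, so replacing the dissenters by a larger set cannot remove a prediction of $1-y$.

Put
\[
V(x)=\int G_\omega(x)\,d\pi(\omega),\qquad \mathcal{B}=\{x:V(x)>1/2-3\eps\}.
\]
In parts (2) and (3), the sample size is replaced by a Poisson variable with mean $n$. The flagged and unflagged observations in $A$ then form a marked Poisson process $\Pi$. Its spatial intensity $\nu$ has density between $kf_-$ and $kf_+$. The goal is to prove
\begin{equation}\label{eq:meanbad}
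\E\,\lambda(\mathcal{B})\le C/k .
\end{equation}

(2) Observations close to the test point:

Fix $x$ in the interior of the cube. For $j\in J$, define
\[
t_j(z)=\min\Big\{1,\ \log_k\frac{\Lambda}{|z^{(j)}-x^{(j)}|}\Big\},\qquad
a_j=\log_k\frac{\Lambda}{\min\{x^{(j)},1-x^{(j)}\}},
\]
and let $\kappa(z)=\sum_{j\in J}t_j(z)-1$. All $t_j$ and $a_j$ are positive. By \eqref{eq:window}, $z\in W_{x,\omega}$ implies $\sigma_j\le t_j(z)$ for all $j\in T$. A half can be truncated only if $\sigma_{j^*}\le a_{j^*}$.

Let $\kappa_0=(\log k)^{-2/3}$ and $H=\{z:\kappa(z)\ge\kappa_0\}$. Observations in $H$ are called \textit{heavy}. Lemma 2(a), applied to each triple, gives
\begin{equation}\label{eq:light}
\pi\{\omega:z\in W_{x,\omega}\}\le\kappa_0^2=(\log k)^{-4/3}\qquad\text{for }z\notin H .
\end{equation}
We control the heavy observations and the boundary together through
\[
S(x)=\sum_{z\in\Pi\cap H}\kappa(z)+\sum_{j\in J}a_j .
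\]
For a set $I$ of $q$ coordinates and $0<s\le1$, the law of a product of uniform variables gives
\begin{equation}\label{eq:cross}
\lambda\Big\{z:\prod_{j\in I}|z^{(j)}-x^{(j)}|\le s\Big\}\le2^qs\big(1+\log(1/s)\big)^{q-1}.
\end{equation}
If $\kappa(z)\ge v\ge0$, then $\prod_{j\in J}|z^{(j)}-x^{(j)}|\le\Lambda^9k^{-1-v}$. As $\kappa\le8$, it follows that
\[
\nu\{\kappa\ge v\}\le Ck^{-v}(\log k)^8 .
\]
Put $\theta=1/1.01$. Summing over the ranges $\kappa_0+i/\log k\le\kappa<\kappa_0+(i+1)/\log k$ for $i\ge0$ gives
\[
\nu(H)\le\int_Hk^{\theta\kappa}\,d\nu\le C(\log k)^8e^{-(1-\theta)(\log k)^{1/3}}\le\eps/4,
\]
where the last inequality holds when $K$ is large. By the exponential formula for Poisson processes,
\[
\E k^{\theta S(x)}\le e^{\eps/4}\prod_{j\in J}\Big(\frac{\Lambda}{\min\{x^{(j)},1-x^{(j)}\}}\Big)^{\theta}.
\]
The right side is integrable in $x$ because $\theta<1$. Markov's inequality yields
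\begin{equation}\label{eq:cost}
\int\p(S(x)>1.01)\,dx\le C/k .
\end{equation}

(3) The vote given the heavy observations:

We claim that
\begin{equation}\label{eq:condmean}
\E[V(x)\mid\Pi\cap H]\le1/2-4\eps\qquad\text{whenever }S(x)\le1.01 .
\end{equation}
The process $\Pi\setminus H$ is independent of $\Pi\cap H$. Its law is within total variation distance $\nu(H)\le\eps/4$ of the law of $\Pi$.

\textit{Algorithm (B).} A heavy observation \textit{spoils} the half of the window that contains it, if any. A coordinate $j$ spoils a half if $j=j^*$ and that half is truncated. Thus each term of $S(x)$ corresponds to one spoiler, which spoils at most one half for each $\omega$. By Lemma 2, a heavy $z$ does so with $\pi$-probability at most $F(\kappa(z))$, and a coordinate $j$ with $\pi$-probability at most $2a_j/5$.

By \eqref{eq:Lambda} and the total variation bound, an unspoiled half is adverse with conditional probability at most $1/2+\eps/2$. The two halves are conditionally independent. If $r(\omega)$ spoilers are active, then
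\[
\E[G_\omega(x)\mid\Pi\cap H]\le\tfrac14+\phi(r(\omega))+\eps,
\]
where $\phi(0)=0$, $\phi(1)=1/4$, and $\phi(r)=3/4$ for $r\ge2$.

Suppose first that every heavy observation has $\kappa\le3/4$. Since $\phi(r)\le3r/8$ and $2/5\le23/36$,
\[
\int\phi(r)\,d\pi\le\tfrac38\cdot\tfrac{23}{36}\cdot1.01<0.243 .
\]
Suppose next that some heavy $z_1$ has $\kappa(z_1)>3/4$. Write $r=r_1+r'$, where $r_1\in\{0,1\}$ records whether $z_1$ is active. Then $\phi(r)\le r_1/4+r'/2$. The other terms of $S(x)$ sum to at most $0.26$, and $F(s)\le s^2\le2s/5$ for $s\le0.26$. Hence
\[
\int\phi(r)\,d\pi\le\tfrac14\cdot\tfrac23\cdot1.01+\tfrac12\cdot\tfrac25\cdot0.26<0.243 .
\]
In both cases the conditional mean of $V(x)$ is at most $0.493+\eps$, which proves \eqref{eq:condmean}.

\textit{Algorithm (B*).} We first bound $\E G_\omega(x)$ without conditioning on $\Pi\cap H$. By \eqref{eq:Lambda}, the window is incomplete with probability at most $\eps/2$. Condition on the heights in the column and on the coin, and suppose the window is complete. If the group of $x$ is a single observation, it is flagged with probability $1/2$. If the group is a pair, there are four equally likely cases.
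\begin{itemize}
\item Both members are flagged. Then the leaf of $x$ is flagged.
\item Neither member is flagged. Then the leaf of $x$ is not flagged.
\item Only the member with the longer interval is flagged. The cut is then in another coordinate. By Assumption 2, the two members have independent, identically distributed values in that coordinate, so $x$ joins each with probability $1/2$.
\item Only the member with the shorter interval is flagged. Then the leaf of $x$ is flagged exactly when the height of $x$ lies in the shorter interval.
\end{itemize}
The conditional probability of a flagged leaf is therefore
\[
\tfrac38+\tfrac14\one\{\text{the height of $x$ lies in the shorter interval}\}.
\]
In particular, $\E G_\omega(x)\le5/8+\eps/2$ for every window.

If neither half is truncated, extend the heights to a homogeneous Poisson process on the line. This does not change the indicator when the window is complete. Consider pairing with the upper neighbour; the other case is symmetric. Let $E_0,E_1$ be the gaps below and above a point, and let $E_2$ be the gap above its partner. The interval of the point has length $(E_0+E_1)/2$, and it is the shorter one when $E_0<E_2$. By stationarity, the probability that a fixed height lies in such an interval is the fraction of the line that these intervals cover. After scaling, the gaps are independent standard exponentials, so this fraction is
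\[
\E\Big[\frac{E_0+E_1}{2}\one\{E_0<E_2\}\Big]=\frac12\Big(\frac14+\frac12\Big)=\frac38 .
\]
Thus $\E G_\omega(x)\le15/32+\eps/2$ for an untruncated window.

If the window contains no heavy observation, then $G_\omega(x)$ can be computed from $\Pi\setminus H$. The two bounds then hold given $\Pi\cap H$, with $\eps$ in place of $\eps/2$. For all other windows, use $G_\omega(x)\le1$. Let $p_H$ be the $\pi$-probability that the window contains a heavy observation, and $p_\partial$ the $\pi$-probability that it is truncated. We obtain
\[
\E[V(x)\mid\Pi\cap H]\le\tfrac{15}{32}+\eps+\tfrac{17}{32}p_H+\tfrac5{32}p_\partial .
\]
Since $S(x)\le1.01$, at most one heavy observation has $\kappa>1$, and its excess over $1$ is at most $0.01$. Parts (a) and (c) of Lemma 2 give the first bound below, and part (b) gives the second:
\[
p_H\le\frac1{12}\cdot\frac23\Big(\sum_{z\in\Pi\cap H}\kappa(z)+0.03\Big),\qquad
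p_\partial\le\frac4{12}\cdot\frac25\sum_{j\in J}a_j .
\]
The resulting coefficients are $17/576$ and $12/576$. Therefore
\[
\E[V(x)\mid\Pi\cap H]\le\tfrac{15}{32}+\tfrac{17}{576}\cdot1.04+\eps<0.4995+\eps=\tfrac12-4\eps .
\]
This proves \eqref{eq:condmean} for (B*).

For either algorithm, now condition on $\Pi\cap H$ and apply the first bound of Lemma 1 to $\Pi\setminus H$. By \eqref{eq:light} and \eqref{eq:condmean}, whenever $S(x)\le1.01$,
\[
\p(x\in\mathcal{B}\mid\Pi\cap H)\le\exp\big(-2\eps^2(\log k)^{4/3}\big)\le1/k,
\]
provided $K$ is large. Together with \eqref{eq:cost}, this proves \eqref{eq:meanbad}.

(4) All boxes at once:

By \eqref{eq:window}, the event $x\in\mathcal{B}$ depends only on the observations in
\[
\Big\{z:\ \prod_{j\in T}|z^{(j)}-x^{(j)}|\le\Lambda^3/k\ \text{ for some triple }T\text{ used by the algorithm}\Big\}.
\]
This condition is symmetric in $x$ and $z$. By \eqref{eq:cross}, each $z$ satisfies it for a set of $x$ of volume at most $\delta=C(\log k)^2/k$. Apply the second bound of Lemma 1, this time with the test point $x$ as the index and $\one\{x\in\mathcal{B}\}$ as the function. With \eqref{eq:meanbad}, it gives
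\[
\p\Big(\lambda(\mathcal{B})>\frac{C(1+t(\log k)^2)}{k}\Big)\le e^{-t}.
\]
A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. For the original sample, the same bound therefore holds with $e\sqrt n\,e^{-t}$ on the right.

Return to the original coordinates. Write $\mathcal{B}_{A,y}\subseteq A$ for the set $\mathcal{B}$, and $Q_{A,y}$ for the number of strays in $A$. This number is binomial with mean $m=n\int_A(\rho-1/2)_+\,d\mu$, so $\p(Q_{A,y}>2m+t)\le e^{-t}$. There are at most $2(n+1)^{2d}$ pairs $(A,y)$. Take $t=C\log n$ and use a union bound. With probability at least $1-1/n$, all large $A$ and both labels $y$ satisfy
\begin{equation}\label{eq:uniform}
\lambda(\mathcal{B}_{A,y})\le\frac{C(\log n)^3}{n},\qquad \frac{Q_{A,y}}{n}\le\int_A(2\rho-1)_+\,d\mu+\frac{C\log n}{n}.
\end{equation}
Boxes have VC dimension $2d$. By the $\eps$-net theorem \cite{hw}, there is a constant $K_0=K_0(d,f_-)$ such that, with probability at least $1-1/n$,
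\begin{equation}\label{eq:net}
\text{every box of volume at least }K_0(\log n)/n\text{ has an observation in its interior.}
\end{equation}
Fix a sample that satisfies \eqref{eq:uniform} and \eqref{eq:net}. The rest of the argument applies to every rootstock, so it does not matter how $g_n$ was chosen.

(5) Comparison with the rootstock:

Rounding in Algorithm (A) changes predictions on a set of volume at most $L_n/n$. Deleting cuts changes them only in empty leaves. By \eqref{eq:net},
\begin{equation}\label{eq:prep}
\mu\{\tilde g_n\ne g_n\}\le CL_n(\log n)/n .
\end{equation}
The leaves of $\tilde g_n$ have corners in $n^{-1}\mathbb{Z}^d$. In a large leaf, every column has volume at least $k^{1/3}/n\ge K^{1/3}(\log n)/n$. Take $K^{1/3}\ge4K_0/\eps$. Then no such column is empty, so no cut is skipped in a large leaf.

We discard four sets of test points.

First, discard the leaves that are not large. Their total volume is at most $KL_n(\log n)^3/n$.

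Second, in each large leaf $A$ with label $y$, discard $\mathcal{B}_{A,y}$. By \eqref{eq:uniform}, the total volume is at most $CL_n(\log n)^3/n$.

Third, in each such leaf, discard the points whose window contains a stray with $\pi$-probability above $\eps$. By \eqref{eq:reach} and Markov's inequality, they have volume at most $18\Lambda Q_{A,y}/(\eps n)$. By \eqref{eq:uniform} and \eqref{eq:excess}, the total volume is at most $C\ER(\tilde g_n)+CL_n(\log n)/n$.

Fourth, discard the points of large leaves at which the actual tree differs from the ideal tree with probability above $\eps$. For (B), the two trees always differ on a set of volume at most $1/n$, so these points have volume at most $1/(\eps n)$.

For (B*), suppose step 5 sends $x$ to a different rootstock leaf. At the first node where the two paths differ, $x$ lies between the old and the new threshold. That part of the node is a box with no observation in its interior. By \eqref{eq:net}, such points have total volume at most $K_0L_n(\log n)/n$. No other point is discarded in this step. Indeed, by \eqref{eq:net} and the choice of $K$, a node with a column cut in coordinate $j$ has observations within $\eps w_j/4$ of the cut on both sides, in rescaled units. The threshold therefore moves by at most $\eps w_j/4$. This affects $x$ only if $x^{(j)}$ is that close to $(u+\mathbb{Z})w_j$ for one of the two coordinates $j$, which has probability at most $\eps$ over $u$.

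At every remaining $x$, \eqref{eq:vote} shows that a tree disagrees with $\tilde g_n(x)$ with probability at most
\[
(1/2-3\eps)+\eps+\eps=1/2-\eps .
\]
The $M$ trees are independent given the data and the rootstock. By Hoeffding's inequality, the forest disagrees with $\tilde g_n(x)$ with probability at most $e^{-2\eps^2M}$. Now add the measure of the discarded sets, using $\mu\le f_+\lambda$. Use \eqref{eq:prep} to replace $\tilde g_n$ by $g_n$, and add $2/n$ for the excluded samples. This gives
\[
\E\,\mu\{\hat g_{n,M}\ne g_n\}\le C\Big(\E\,\ER(g_n)+\frac{\E[L_n](\log n)^3}{n}\Big)+e^{-2\eps^2M}.
\]
Finally, $\ER(\hat g_{n,M})\le\ER(g_n)+\mu\{\hat g_{n,M}\ne g_n\}$, which proves \eqref{eq:main}. $\square$

\textbf{Theorem 3}: Constants may now depend on the parameters of the class, and we may assume that $n$ is large. Let $h=2^{-m}$ be within a factor of two of $n^{-1/(2\beta+d)}$, so that $nh^d\asymp h^{-2\beta}$.

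(1) Upper bound:

Partition the cube into cubes of side $h$, using a tree of depth $dm$ that halves the coordinates in turn. Label each cube by majority vote. Collapse every subtree whose cubes all have the same label, and call the result $g_n$.

Suppose that $t=|\eta(x)-1/2|\ge Ch^\beta$, and let $Q$ be the cube containing $x$. Then $\eta-1/2$ has constant sign on $Q$ and absolute value at least $t/2$. Apply Bernstein's inequality to $\sum_i(2Y_i-1)\one\{X_i\in Q\}$. It shows that $Q$ is mislabelled with probability at most $\exp(-ct^2/h^{2\beta})$. Splitting the range of $t$ dyadically and using the margin condition gives
\[
\E\,\ER(g_n)\le Ch^{\beta(1+\alpha)}\Big(1+\sum_{i\ge0}2^{i(1+\alpha)}e^{-c4^i}\Big)\le Ch^{\beta(1+\alpha)} .
\]
Call a cube \textit{doubtful} if $|\eta-1/2|\le h^\beta\log n$ somewhere on its closure. By smoothness, the margin condition and Assumption 1, there are at most $Ch^{-d}(h^\beta\log n)^\alpha$ doubtful cubes. Except with probability $h^{-d}e^{-c(\log n)^2}$, all other cubes receive their Bayes label. On a node with no doubtful cube, the Bayes label is constant by continuity, so on this event the node is collapsed. Every internal node is then one of the $dm$ ancestors of some doubtful cube. Since $L_n\le h^{-d}$ always,
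\[
\frac{\E[L_n](\log n)^3}{n}\le Ch^{\beta(2+\alpha)}(\log n)^{4+\alpha}+\frac{C(\log n)^3}{n}\le Ch^{\beta(1+\alpha)} .
\]
Theorems 1 and 2 now give the upper bounds.

(2) Lower bound:

Let $X$ be uniform. Take the cubes of side $h$ in the slab $\{x^{(1)}\le w\}$, where $w=h\lceil h^{\alpha\beta-1}\rceil\asymp h^{\alpha\beta}$. Let $\Gamma$ be the union of their boundaries, and put
\[
\eta_s(x)=1/2+b\,s(x)\operatorname{dist}(x,\Gamma)^\beta .
\]
Here $s$ is an arbitrary sign on each of these cubes and equals $1$ elsewhere. For a small constant $b>0$, each $\eta_s$ takes values in $[1/4,3/4]$ and satisfies the smoothness condition. The set within distance $r$ of $\Gamma$ has volume at most $Cwr/h$ if $r\le h$, and at most $\min\{1,w+r\}$ otherwise. Since $\alpha\beta\le1$, both bounds are at most $Cr^{\alpha\beta}$. The margin condition therefore holds when $B_2$ is large enough.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cnh^{d+2\beta}\le C$. Any classifier gives an estimate of each sign, namely its majority on that cube with weight $\operatorname{dist}(x,\Gamma)^\beta$. Each wrong sign costs at least $ch^{d+\beta}$ in excess risk. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, bounded divergence between neighbouring sign vectors implies that, for some $s$, a constant fraction of the $wh^{-d}$ signs is wrong in expectation. The expected excess risk is then at least $cwh^\beta\asymp h^{\beta(1+\alpha)}$. $\square$

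\end{document}
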